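# A Sharp Eigengap Threshold for Global Optimality of the Iterative Spectral Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iterative Spectral Method (ISM) is used to solve the non-convex subspace problem in kernel alternative clustering. Its fixed points were known to satisfy the necessary conditions for a local minimum when an eigengap exceeds a fourth moment of the data. We prove that, at every bandwidth, a fixed point is a *global* minimum once its eigengap reaches $c_\star=1.2984\ldots$ times the spectral norm of a within-cluster scatter matrix. This constant is an exact computational threshold: the problem is solvable in polynomial time above it and NP-hard below it. We also give a condition under which ISM converges linearly to the global minimum from every initialization.

## 1 Introduction

A dataset often has several meaningful partitions, and the one a user already knows may not be the one they need. Alternative clustering looks for a good partition that differs from a given one. Kernel Dimension Alternative Clustering (KDAC) [1] does so by learning a subspace together with the new labels. Its most expensive step is the choice of subspace, which minimizes a signed sum of Gaussian kernels over matrices with orthonormal columns. The same problem occurs in supervised and unsupervised kernel dimension reduction [3].

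Wu et al. [2] introduced ISM for this step. Their main theorem says that a fixed point satisfies the first and second order necessary conditions, provided a certain matrix has full rank and a large enough eigengap. This does not exclude better solutions elsewhere, and it does not say that the fixed point can be found. Moreover, the required eigengap involves fourth powers of distances in the original space. For noisy data in $d$ dimensions, this calls for a bandwidth $\sigma$ with $\sigma^2$ of order $d^2$.

**Our Contributions.**

- We prove that a fixed point is *globally optimal* under a second-moment condition with an optimal constant $c_\star$ (Theorem 1). There is no restriction on bandwidth, dimension or rank. The theorem also gives the conclusion of [2] from a quarter of the eigengap required there.
- We show that $c_\star$ is a *sharp computational threshold* (Theorem 2). Above it, a new convex relaxation finds the optimum in polynomial time. Below it, deciding whether a given fixed point is optimal is coNP-hard.
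- Under a separate eigengap condition, we prove that there are no spurious local minima and that ISM itself *converges linearly from every start* (Theorem 3).
- We verify these conditions on two data models, at bandwidths that do not grow with $d$ (Section 4).

**Related Work.** Wu et al. [3, 4] extend the guarantee of [2] to a family of kernels. Their conclusions remain the necessary conditions and the existence of a convergent subsequence.

ISM is a self-consistent field iteration. For such iterations, Liu et al. [5] and Cai et al. [6] prove global convergence when a uniform eigengap dominates a Lipschitz constant of the matrix being diagonalized. Hu [7] obtains global optimality and convergence results of this type for low-rank metric learning with a convex loss. Lipschitz constants are costly in our problem. A pair of points at rescaled distance $R\ge1$ gives a term whose Lipschitz constant has order $R^3$ on the set of projectors, and order $R^4$ on its convex hull. Our second-moment conditions charge this pair only $O(R^2)$.

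For *convex* functions of a projector, a positive eigengap makes the relaxation to the convex hull exact [8, 9]. Our objective is not convex, so the relaxation has to change the objective as well as the domain. Tang et al. [10] study polynomial-time solvability and NP-hardness for quadratic objectives on the Grassmannian. To our knowledge, neither a bandwidth-free certificate nor an exact threshold was known for the Gaussian kernel objective.

## 2 The Subspace Problem of KDAC

Let $x_1,\dots,x_n\in\mathbb R^d$, $1\le q<d$ and $\sigma>0$. Put $A_{ij}=(x_i-x_j)(x_i-x_j)^T$ and $K_{ij}(W)=\exp(-\operatorname{Tr}(W^TA_{ij}W)/2\sigma^2)$. The subspace problem is
$$\text{Minimize: } F(W)=-\sum_{i,j}\gamma_{ij}K_{ij}(W),\qquad\text{subject to: } W\in\mathbb R^{d\times q},\ W^TW=I.\tag{1}$$
In KDAC, the weights $\gamma$ are computed from the existing and the candidate clusterings. As in [3], we allow any symmetric $\gamma$.

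**ISM.** Let $\Phi(W)=\sigma^{-2}\sum_{i,j}\gamma_{ij}K_{ij}(W)A_{ij}$. ISM takes as the columns of $W_{k+1}$ orthonormal eigenvectors for the $q$ smallest eigenvalues of $\Phi(W_k)$. The *eigengap* of a symmetric matrix is $\lambda_{q+1}-\lambda_q$, with eigenvalues in increasing order. For a fixed point $W^*$, we write $\delta$ for the eigengap of $\Phi(W^*)$. The condition of [2] is
$$\delta\ \ge\ T:=\sigma^{-4}\sum_{i,j}|\gamma_{ij}|\,K_{ij}(W^*)\,\|x_i-x_j\|^4.\tag{2}$$

**Projector form.** Represent the ordered pair $(i,j)$ by the vector $a=(x_i-x_j)/(\sqrt2\sigma)$ and the weight $g=2\gamma_{ij}$. We write $\sum$, $\sum^+$ and $\sum^-$ for sums over all pairs, pairs with $g>0$, and pairs with $g<0$. With $P=WW^T$,
$$f(P):=2F(W)=-\sum g\,e^{-a^TPa},\qquad \Phi(P)=\nabla f(P)=\sum g\,e^{-a^TPa}aa^T.$$
Set $P^*=W^*W^{*T}$, $\Phi^*=\Phi(P^*)$, $\Gamma=\sum|g|$ and $\rho=\max\{1,\max\|a\|\}$. Then $T=2\sum|g|e^{-a^TP^*a}\|a\|^4$.

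Let $\mathcal P$ be the set of orthogonal projectors of rank $q$. Its convex hull is $\mathcal F=\{M:0\preceq M\preceq I,\ \operatorname{Tr}M=q\}$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. For $P,Q\in\mathcal P$, put
$$\operatorname{dist}(P,Q)^2=q-\langle P,Q\rangle=\tfrac12\|P-Q\|_F^2 .$$
This is the sum of the squared sines of the principal angles, so $\|P-Q\|\le\operatorname{dist}(P,Q)$.

The first order conditions for (1) say that $\Phi(P)$ commutes with $P$. The second order necessary conditions add that $F$ has a nonnegative second derivative along every smooth feasible curve through $W$.

## 3 Global Guarantees for the Iterative Spectral Method

### 3.1 Optimality Guarantees

Define
$$S=\sigma^{-2}\sum_{\gamma_{ij}>0}\gamma_{ij}A_{ij}=\sum\nolimits^+g\,aa^T,\qquad \beta=\max_{t>0}\frac{1-(1+t)e^{-t}}{t},\qquad c_\star=1+\beta .$$
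The matrix $S$ is the scatter of the pairs that the objective pulls together. The maximum defining $\beta$ is attained at the positive root $t_0=1.793\ldots$ of $e^t=1+t+t^2$, and $\beta=0.2984\ldots$. We also use the positive increasing function
$$\psi(t)=\frac{e^t-1-t}{t^2}=\int_0^1(1-\tau)e^{\tau t}\,d\tau,\qquad \psi(0)=\tfrac12 .$$

**Theorem 1.** *Let $\sigma>0$ be arbitrary and let $W^*$ be a fixed point of ISM. Let $r$ be the largest value of $\|W^{*T}(x_i-x_j)\|^2/2\sigma^2$ over pairs with $\gamma_{ij}>0$, or zero if there are none. Put*
$$\kappa=\min\big\{c_\star\|S\|,\ \tfrac12\psi(r)\,T\big\}.$$
*Then every feasible $W$ satisfies*
$$F(W)-F(W^*)\ \ge\ \frac{\delta-\kappa}{4}\,\|WW^T-W^*W^{*T}\|_F^2 .\tag{3}$$
*Hence $W^*$ is a global minimum if $\delta\ge\kappa$, and its span is the only optimal subspace if $\delta>\kappa$. In addition, $W^*$ satisfies the first and second order necessary conditions whenever $\delta\ge T/4$.*

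*Proof.* We use four lemmas, proved in Appendices A–C. If a symmetric matrix $Z$ commutes with $P\in\mathcal P$, define the possibly negative number
$$\operatorname{gap}_P(Z)=\lambda_{\min}(Z|_{\ker P})-\lambda_{\max}(Z|_{\operatorname{range}P}).$$
In particular, $\operatorname{gap}_{P^*}(\Phi^*)=\delta$. The first lemma is a signed form of the curvature lemma of Vu et al. [8].

**Lemma 1.** *If $Z$ commutes with $P\in\mathcal P$, then $\langle Z,M-P\rangle\ge\operatorname{gap}_P(Z)\,(q-\langle M,P\rangle)$ for all $M\in\mathcal F$.*

When a projected distance changes from $v$ to $u$, the error in linearizing its kernel value is
$$B(u,v)=e^{-u^2}-e^{-v^2}+e^{-v^2}(u^2-v^2)\ \ge\ 0 .$$
Taylor's theorem bounds this error by a quartic, which is the source of fourth moments. The key step is a quadratic bound that holds everywhere.

**Lemma 2.** *For all $u\ge0$ and $0\le w\le v$,*
$$B(u,v)\le(u-w)^2+\beta\,(v^2-w^2).$$

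This bound produces convex minorants of $f$. For $a,p\in\mathbb R^d$, define the following affine function of $M$:
$$\ell_{a,p}(M)=-e^{-\|p\|^2}\big(1+\|p\|^2-a^TMa\big)-(a-p)^TM(a-p)-\beta\,p^T(I-M)p .$$
Let $\mathbf p$ assign a vector $p$ with $\|p\|\le\rho$ to each pair of positive weight, and put
$$L_{\mathbf p}(M)=\sum\nolimits^+g\,\ell_{a,p}(M)+\sum\nolimits^-|g|\,e^{-a^TMa}.$$
This function is convex in $M$. Let $\mathbf p^*$ be the assignment $p=P^*a$.

**Lemma 3.** *(i) $L_{\mathbf p}(P)\le f(P)$ for all $\mathbf p$ and all $P\in\mathcal P$.*

*(ii) Let $\tilde\Phi=\Phi^*-(I-P^*)S(I-P^*)+\beta P^*SP^*$ and $\mu=\operatorname{gap}_{P^*}(\tilde\Phi)$. Then $\mu\ge\delta-c_\star\|S\|$, and*
$$L_{\mathbf p^*}(M)\ge f(P^*)+\mu\,(q-\langle M,P^*\rangle)\qquad\text{for all }M\in\mathcal F.$$

The last lemma handles the second term in $\kappa$.

**Lemma 4.** *For $P\in\mathcal P$ and $s=\operatorname{dist}(P,P^*)$,*
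$$f(P)-f(P^*)\ge\big(\delta-\tfrac12\psi(\min\{r,\rho^2s\})\,T\big)s^2.$$

Lemmas 3 and 4 give $f(P)-f(P^*)\ge(\delta-\kappa)s^2$, which is (3). If $\delta\ge T/4$, Lemma 4 gives $f(P)-f(P^*)\ge-O(s^3)$. Along every smooth feasible curve through $W^*$, the first derivative of $F$ therefore vanishes and the second is nonnegative. ∎

The last assertion contains the main theorem of [2], without its rank assumption. Since $\psi(3.2)<2$, Inequality (2) itself implies global optimality whenever $r\le3.2$. This covers every bandwidth at which the positively weighted pairs have $K_{ij}(W^*)\ge1/24$.

Neither coefficient in $\kappa$ can be lowered. For $c_\star$ this follows from Lemma 6 below, and for $\psi(r)/2$ from an example in Appendix C. In practice one can test the weaker sufficient condition $\mu\ge0$, which costs about as much as one more ISM step.

### 3.2 A Sharp Computational Threshold

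Lemma 3 does more than certify a known solution. If $\mu>0$, then $P^*$ is the unique minimizer over $\mathcal F$ of the convex function $\max_{\mathbf p}L_{\mathbf p}$, and this function is defined without reference to $P^*$. The following algorithm minimizes it.

> **Algorithm 1 (Relaxed spectral method).** Input: an instance of (1) and an integer $N$.
>
> 1. Set $G=6\Gamma\rho^2$, $h=\sqrt{q/N}/G$ and $M_1=(q/d)I$.
> 2. For $k=1,\dots,N$, find $\mathbf p_k$ with $L_{\mathbf p_k}(M_k)\ge\max_{\mathbf p}L_{\mathbf p}(M_k)-G/\sqrt N$. Let $M_{k+1}$ be the Frobenius projection of $M_k-h\nabla L_{\mathbf p_k}(M_k)$ onto $\mathcal F$.
> 3. Return the projector $\hat P$ onto $q$ leading eigenvectors of $\bar M=\frac1N\sum_{k=1}^NM_k$.

The projection onto $\mathcal F$ takes one eigendecomposition [8]. Let $\mathcal I_c$ be the class of instances of (1) that have an ISM fixed point with $\delta\ge\max\{1,c\|S\|\}$. The requirement $\delta\ge1$ only fixes the scale of $\gamma$.

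**Theorem 2.** *(a) If some fixed point has $\delta>c_\star\|S\|$, then Algorithm 1 runs in time polynomial in $n,d,\rho,N$, and*
$$\operatorname{dist}(\hat P,P^*)^2\le\frac{48\,\Gamma\rho^2}{\delta-c_\star\|S\|}\sqrt{\frac qN}.$$
*In particular, for fixed $c>c_\star$, problem (1) can be solved on $\mathcal I_c$ to additive error $\varepsilon$ in time polynomial in $n,d,\Gamma,\rho,1/\varepsilon$.*

*(b) For fixed $c<c_\star$, no such algorithm exists on $\mathcal I_c$ unless $\mathrm P=\mathrm{NP}$, even for $q=1$. Moreover, given a fixed point with $\delta\ge\max\{1,c\|S\|\}$, it is coNP-hard to decide whether it is a global minimum.*

*Proof.* The maximization in step 2 is non-convex, but it is tractable (Appendix D).

**Lemma 5.** *For all $\mathbf p$ and $M\in\mathcal F$, we have $\|\nabla L_{\mathbf p}(M)\|_F\le G$. The assignment $\mathbf p_k$ in step 2 can be found in time polynomial in $n,d,\rho,N$.*

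We follow the standard analysis of online gradient descent [11]. Write $\nabla_k=\nabla L_{\mathbf p_k}(M_k)$. Projection is nonexpansive, so
$$2h\langle\nabla_k,M_k-P^*\rangle\le\|M_k-P^*\|_F^2-\|M_{k+1}-P^*\|_F^2+h^2G^2 .$$
Since $\|M_1-P^*\|_F^2\le q$, the average of $\langle\nabla_k,M_k-P^*\rangle$ over $k$ is at most $G\sqrt{q/N}$. Both parts of Lemma 3, followed by convexity, give
$$\begin{aligned}\mu\,(q-\langle M_k,P^*\rangle)&\le L_{\mathbf p^*}(M_k)-f(P^*)\\&\le L_{\mathbf p_k}(M_k)-L_{\mathbf p_k}(P^*)+G/\sqrt N\\&\le\langle\nabla_k,M_k-P^*\rangle+G/\sqrt N .\end{aligned}$$
Averaging yields $q-\langle\bar M,P^*\rangle\le2G\sqrt{q/N}/\mu$. Now $\hat P$ is a nearest point of $\mathcal P$ to $\bar M$, and $\|\bar M\|_F^2\le q$. Hence
$$\operatorname{dist}(\hat P,P^*)^2\le2\|\bar M-P^*\|_F^2\le4\,(q-\langle\bar M,P^*\rangle),$$
which proves the bound. On $\mathcal I_c$ we have $\mu\ge1-c_\star/c$, and $f$ is $\Gamma\rho^2$-Lipschitz on $\mathcal F$ in the Frobenius norm. Numerical errors enter the inequalities above additively, so inverse-polynomial accuracy suffices in each operation. This proves (a).

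For (b) we reduce from Positive 2-in-4-SAT. An instance has $m$ variables with values in $\{\pm1\}$ and $J$ lists of four variables each. It asks for an assignment under which every list sums to zero. This problem is NP-complete by Schaefer's dichotomy theorem [12]. The reduction is given in Appendix E.

**Lemma 6.** *Fix $c<c_\star$. There is a constant $\eta>0$ with the following property. From an instance of Positive 2-in-4-SAT, one can construct in polynomial time a rational instance of (1), with $q=1$, $\sigma^2=1/2$ and $\Gamma,\rho$ polynomial in $m,J$, together with a fixed point $P^*$ satisfying $\delta\ge\max\{1,c\|S\|\}$. If the formula is unsatisfiable, then $P^*$ is a global minimum. If it is satisfiable, then $\min_{\mathcal P}f\le f(P^*)-\eta/(96m^2J)$.*

Either a test of optimality or an inverse-polynomial approximation of the minimum would therefore decide satisfiability. ∎

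### 3.3 Convergence Guarantees

We now return to unmodified ISM. The relevant quantity is the part of the scatter that the kernel removes:
$$\omega=\max_{W^TW=I}\Big\|\sigma^{-2}\sum_{i,j}|\gamma_{ij}|\,\big(1-K_{ij}(W)\big)A_{ij}\Big\|=\max_{P\in\mathcal P}\Big\|\sum|g|\,(1-e^{-a^TPa})\,aa^T\Big\|.$$
It involves no derivative of $\Phi$. Let $\delta_0$ be the eigengap of $\Phi_0=\sigma^{-2}\sum_{i,j}\gamma_{ij}A_{ij}$, the matrix used for initialization in [2].

**Theorem 3.** *Suppose a fixed point has $\delta>16\omega$. Then $P^*$ is the only projector satisfying the first and second order necessary conditions, and hence the only local or global minimum. From every feasible $W_0$, the ISM iterates $P_k=W_kW_k^T$ satisfy*
$$\operatorname{dist}(P_{k+1},P^*)\le\frac{10\omega}{\delta-4\omega}\operatorname{dist}(P_k,P^*)\le\frac56\operatorname{dist}(P_k,P^*).$$
*Such a fixed point exists whenever $\delta_0>18\omega$.*

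*Proof.* We need two lemmas, proved in Appendix F. The second rests on exchanging a selected direction with an omitted one, as in [7].

**Lemma 7.** *Let $P,P',Q\in\mathcal P$, $s=\operatorname{dist}(P,Q)$ and $s'=\operatorname{dist}(P',Q)$. Then*
$$|\langle\Phi(Q)-\Phi(P),P'-Q\rangle|\le\omega\,(4s'^2+10ss').$$

**Lemma 8.** *If $P$ satisfies the first and second order necessary conditions, then $\operatorname{gap}_P(\Phi(P))\ge-2\omega$.*

Put $s_k=\operatorname{dist}(P_k,P^*)$. The iterate $P_{k+1}$ minimizes $\langle\Phi(P_k),\cdot\rangle$ over $\mathcal P$. Lemmas 1 and 7 thus give
$$\delta s_{k+1}^2\le\langle\Phi^*,P_{k+1}-P^*\rangle\le\langle\Phi^*-\Phi(P_k),P_{k+1}-P^*\rangle\le\omega\,(4s_{k+1}^2+10s_ks_{k+1}),$$
which is the claimed rate.

Next let $P$ satisfy the necessary conditions, and put $s=\operatorname{dist}(P,P^*)$. Apply Lemma 1 at $P^*$ and at $P$, and add the two inequalities. With Lemmas 7 and 8, this gives
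$$(\delta-2\omega)s^2\le\langle\Phi^*-\Phi(P),P-P^*\rangle\le14\omega s^2 .$$
Hence $s=0$.

Finally, suppose $\delta_0>18\omega$ and let $P$ be a global minimum. Since $\|\Phi(P)-\Phi_0\|\le\omega$, Weyl's inequality shows that the eigengap of $\Phi(P)$ exceeds $16\omega$. The range of $P$ is invariant under $\Phi(P)$. If it did not belong to the $q$ smallest eigenvalues, we would have $\operatorname{gap}_P(\Phi(P))<-16\omega$, contrary to Lemma 8. So $P$ is a fixed point with $\delta>16\omega$. ∎

## 4 Results on Data Models

We compare our conditions with (2) in two settings. Both corollaries are proved in Appendix G.

**Two clusters.** The first setting involves no randomness and no assumption on the tails of the data.

**Corollary 1.** *Let labels $y_i\in\{\pm1\}$ split the data into two classes of equal size, and take $\gamma_{ij}=y_iy_j/n^2$ and $q=1$. Suppose that the class means are at distance $\Delta>4$ and that the pooled within-class covariance is at most $I$. If*
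$$\sigma^2\ge\frac{\Delta^2+2}{4\ln(\Delta/4)},$$
*then ISM has exactly one fixed subspace, and it satisfies $\delta>c_\star\|S\|$. It is therefore the global minimum, and Algorithm 1 converges to it.*

This bandwidth depends on neither $n$ nor $d$. In contrast, we always have $\delta\le\sigma^{-2}\sum|\gamma_{ij}|K_{ij}\|x_i-x_j\|^2$. So (2) fails in this setting whenever distinct points are more than $\sigma$ apart, as happens under high-dimensional noise.

**Sub-Gaussian data.** In the second setting the weights may depend on the data, as they do in KDAC.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let $n\ge d$, and let $x_1,\dots,x_n$ be independent with $\mathbb E\exp((z^Tx_i)^2)\le2$ for all unit vectors $z$. With probability at least $1-e^{-d}$, the following hold for all $\sigma$, $q$, $\alpha>0$ and all $\gamma$ with $|\gamma_{ij}|\le n^{-2}$.*

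*(a) The conclusions of Theorem 3 hold if the eigengap of $\sum\gamma_{ij}A_{ij}$ is at least $C\,(d/n+q/\sigma^2)$.*

*(b) Suppose that the pairs with $\|x_i-x_j\|^2\ge\alpha d$ have total weight $\sum|\gamma_{ij}|\ge\alpha$. Then (2) fails at every fixed point when $Cq/\alpha\le\sigma^2\le\alpha^3d^2/C$.*

For a constant eigengap and $n$ a large enough multiple of $d$, ISM thus converges to the global minimum already for $\sigma^2$ of order $q$. The local guarantee of [2] does not apply between that scale and order $d^2$.

## 5 Conclusions

The ratio of the eigengap to the scatter of the positively weighted pairs has an exact threshold at $c_\star$. Above it, an ISM fixed point is globally optimal and can be found in polynomial time. Below it, the problem is NP-hard.

These results concern the subspace problem (1), not the outer alternation of KDAC, and the hardness result is stated for general symmetric weights. We have not optimized the constants of Theorem 3. We also do not claim that unmodified ISM converges throughout the range $\delta>c_\star\|S\|$. Finding a method that covers this range at the speed of ISM remains open.

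## References

[1] D. Niu, J. G. Dy, M. I. Jordan. Iterative discovery of multiple alternative clustering views. *IEEE TPAMI*, 2014.

[2] C. Wu, S. Ioannidis, M. Sznaier, X. Li, D. Kaeli, J. G. Dy. Iterative spectral method for alternative clustering. *AISTATS*, 2018. arXiv:1909.03441.

[3] C. Wu, J. Miller, Y. Chang, M. Sznaier, J. Dy. Solving interpretable kernel dimension reduction. *NeurIPS*, 2019. arXiv:1909.03093.

[4] C. Wu, J. Miller, Y. Chang, M. Sznaier, J. Dy. Spectral non-convex optimization for dimension reduction with Hilbert-Schmidt independence criterion. arXiv:1909.05097, 2019.

[5] X. Liu, X. Wang, Z. Wen, Y. Yuan. On the convergence of the self-consistent field iteration in Kohn-Sham density functional theory. *SIAM J. Matrix Anal. Appl.*, 2014.

[6] Y. Cai, L.-H. Zhang, Z. Bai, R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 2018.

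[7] E. Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.

[8] V. Q. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.

[9] D. Garber, R. Fisher. Local linear convergence of gradient methods for subspace optimization via strict complementarity. arXiv:2202.04020, 2022.

[10] T. Tang, Y. Khoo, Z. Lai, L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[12] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs for Lemmas 1 and 2

**Lemma 1.** Since $Z$ commutes with $P$,
$$\langle Z,M-P\rangle=\langle(I-P)Z(I-P),M\rangle-\langle PZP,I-M\rangle .$$
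Both $M$ and $I-M$ are positive semidefinite, and $\langle I-P,M\rangle=\langle P,I-M\rangle=q-\langle M,P\rangle$. Bounding each block of $Z$ by its extreme eigenvalue proves the claim. ∎

**Lemma 2.** For $t\ge0$ put $\chi(t)=1-(1+t)e^{-t}=\int_0^t\tau e^{-\tau}d\tau$. Then
$$\chi(t)\le\beta t,\qquad\chi(t)\le e^{-t}-1+t,\qquad\chi(t)\le\tfrac t2(1-e^{-t}).\tag{4}$$
The first bound is the definition of $\beta$. The second follows from $\tau e^{-\tau}\le1-e^{-\tau}$. The third is Chebyshev's integral inequality for the oppositely ordered functions $\tau$ and $e^{-\tau}$.

*Step 1: $B(u,v)\le(u-v)^2$ for all $u,v\ge0$.* Suppose first that $\epsilon=u-v>0$. Put $b=v\epsilon$ and $t=u^2-v^2=\epsilon^2+2b$. We have $e^{-b}\le1-b+b^2/2$ and $e^{-\epsilon^2}\le1/(1+\epsilon^2)$. With the Cauchy–Schwarz inequality, these give
$$e^{-t}\le\frac{\big((1-b)+\epsilon\cdot\frac{b^2}{2\epsilon}\big)^2}{1+\epsilon^2}\le(1-b)^2+\frac{b^4}{4\epsilon^2}.$$
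Therefore
$$e^{v^2}B(u,v)=e^{-t}-1+t\le\epsilon^2+b^2+\frac{b^4}{4\epsilon^2}=\epsilon^2\Big(1+v^2+\frac{v^4}4\Big)\le\epsilon^2e^{v^2}.$$
If $u<v$, the second bound in (4) gives $B(u,v)=e^{-u^2}\chi(v^2-u^2)\le B(v,u)\le(u-v)^2$. The case $u=v$ is trivial.

*Step 2.* The convex quadratic $H(w)=(u-w)^2+\beta(v^2-w^2)$ is minimized at $w_0=u/(1-\beta)$. If $w_0\ge v$, then $H(w)\ge H(v)=(u-v)^2$ for $w\le v$, and Step 1 applies.

Otherwise $u^2<(1-\beta)^2v^2<v^2/2$. Put $t=v^2-u^2$ and $\xi=u^2/t\in[0,1)$. Then
$$B(u,v)=e^{-\xi t}\chi(t),\qquad H(w_0)=t\Big(\beta-\frac{\beta^2}{1-\beta}\,\xi\Big).$$
For fixed $t$, the first expression is convex in $\xi$ and the second is affine. It suffices to compare them at $\xi=0$ and $\xi=1$. At $\xi=0$, use the first bound in (4). At $\xi=1$, the third bound and $0.298<\beta<0.3$ give
$$\frac{e^{-t}\chi(t)}t\le\frac{e^{-t}(1-e^{-t})}2\le\frac18<\beta-\frac{\beta^2}{1-\beta}.\qquad∎$$

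## Appendix B: Proof for Lemma 3

(i) Put $u=\|Pa\|$, $v=\|p\|$ and $w=\|Pp\|\le v$. Then $(u-w)^2\le(a-p)^TP(a-p)$ and $v^2-w^2=p^T(I-P)p$. Lemma 2 gives
$$e^{-u^2}-e^{-v^2}(1+v^2-u^2)\le(a-p)^TP(a-p)+\beta\,p^T(I-P)p .$$
This says that $\ell_{a,p}(P)\le-e^{-a^TPa}$. Multiply by $g>0$ and sum. The terms of negative weight are the same in $L_{\mathbf p}$ and in $f$.

(ii) The matrix $\tilde\Phi$ commutes with $P^*$. Its block on $\ker P^*$ differs from that of $\Phi^*$ by at most $\|S\|$ in norm, and its other block differs by at most $\beta\|S\|$. Hence $\mu\ge\delta-c_\star\|S\|$.

For $p=P^*a$, the first term of $\ell_{a,p}(M)$ is the tangent of $-e^{-a^TMa}$ at $P^*$. Each term $|g|e^{-a^TMa}$ of negative weight is convex, so it lies above its own tangent at $P^*$. Summing,
$$\begin{aligned}L_{\mathbf p^*}(M)&\ge f(P^*)+\langle\Phi^*,M-P^*\rangle-\langle(I-P^*)S(I-P^*),M\rangle-\beta\langle P^*SP^*,I-M\rangle\\&=f(P^*)+\langle\tilde\Phi,M-P^*\rangle .\end{aligned}$$
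Now apply Lemma 1. ∎

## Appendix C: Proof for Lemma 4

With $u=\|Pa\|$ and $v=\|P^*a\|$, Lemma 1 and $B\ge0$ give
$$f(P)-f(P^*)=\langle\Phi^*,P-P^*\rangle-\sum g\,B(u,v)\ge\delta s^2-\sum\nolimits^+g\,B(u,v).$$
Put $t=v^2-u^2=a^T(P^*-P)a$. Then $B(u,v)=e^{-v^2}t^2\psi(t)$ and $|t|\le s\|a\|^2\le\rho^2s$. For pairs of positive weight, we also have $t\le v^2\le r$. The last sum is thus at most $\psi(\min\{r,\rho^2s\})\,s^2\,T/2$. ∎

**Realizing examples.** Any list of vectors $a$ with weights $g$ comes from an instance of (1). Take $\sigma^2=1/2$, and place one data point at the origin and one at each $a$. Set $\gamma=g/4$ between the origin and $a$, in both orders, and set all other entries to zero.

**Sharpness of $\psi(r)/2$.** Let $d=2$, $q=1$ and $r>0$. Take the vector $\sqrt r\,\mathbf e_1$ with weight $1$ and the vector $\eta\,\mathbf e_1$ with weight $-b/\eta^2$, where $re^{-r}<b<1-e^{-r}$. For small $\eta$, the projector $P^*=\mathbf e_1\mathbf e_1^T$ is a fixed point. As $\eta\to0$,
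$$\delta\to b-re^{-r},\qquad T\to2r^2e^{-r},\qquad f(\mathbf e_2\mathbf e_2^T)-f(P^*)\to b-(1-e^{-r})<0 .$$
So $P^*$ is not optimal. Letting $b\uparrow1-e^{-r}$ brings $\delta/T$ arbitrarily close to $\psi(r)/2$. In particular, (2) does not imply global optimality when $\psi(r)>2$.

## Appendix D: Proof for Lemma 5

The gradient of $\ell_{a,p}$ in $M$ is $e^{-\|p\|^2}aa^T-(a-p)(a-p)^T+\beta pp^T$, which has Frobenius norm at most $6\rho^2$. The gradient of $e^{-a^TMa}$ has norm at most $\rho^2$. This proves the first claim.

The maximization over $\mathbf p$ separates over pairs. On the ball $\|p\|\le\rho$, the gradient of $\ell_{a,p}(M)$ in $p$ has norm at most
$$2\|p\|e^{-\|p\|^2}\,\big|\|p\|^2-a^TMa\big|+4\rho+2\beta\rho\le6\rho^2 .$$
Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_1,\dots,m_d$. Round each coordinate of $p$ toward zero to a multiple of $(Nd)^{-1/2}$. This keeps $p$ in the ball and moves it by at most $N^{-1/2}$. Restricting all pairs to this grid therefore loses at most $G/\sqrt N$ in total.

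In these coordinates,
$$\ell_{a,p}(M)=-e^{-\|p\|^2}(1+\|p\|^2-a^TMa)-\sum_{k=1}^d\big[m_k(a_k-p_k)^2+\beta(1-m_k)p_k^2\big].$$
The first term depends on $p$ only through $Nd\|p\|^2$, which on the grid is an integer at most $Nd\rho^2$. The second term is a sum over coordinates. Run dynamic programming over the coordinates, with the partial sum of $Nd\,p_k^2$ as the state. This maximizes the second term for each value of the integer in polynomial time. Then add the first term and choose the best value. ∎

## Appendix E: Proof for Lemma 6

Fix $t>0$ with $\sqrt t$ rational and $1+\chi(t)/t>\max\{1,c\}$. This is possible because $c<1+\beta$. Let $\eta>0$ be a small rational constant. Its required size, and the constants in $O(\eta)$ below, depend only on $c$ and $t$.

**Encoding the formula.** For the $l$-th list, let $c_l\in\mathbb R^m$ be half the sum of the four corresponding basis vectors, so that $\|c_l\|\le2$. Define
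$$\Psi(z)=-\sum_{i=1}^m(1-e^{-z_i^2})+\frac1J\sum_{l=1}^J\big(1-e^{-(c_l^Tz)^2}\big),\qquad\Psi_0=-m(1-e^{-1/m}),\qquad\zeta=\frac1{24m^2J}.$$
Note that $-1\le\Psi_0<0$. If $s\in\{\pm1\}^m$ satisfies the formula, then $\Psi(s/\sqrt m)=\Psi_0$.

We claim that if the formula is unsatisfiable, then $\Psi(z)\ge\Psi_0+\zeta$ for every unit vector $z$. Choose $s\in\{\pm1\}^m$ with $s_iz_i\ge0$. The function $e^{-y}$ has second derivative at least $1/e$ on $[0,1]$. So the first term of $\Psi(z)$ is at least
$$\Psi_0+\frac1{2e}\sum_i\Big(z_i^2-\frac1m\Big)^2\ \ge\ \Psi_0+\frac1{2em}\Big\|z-\frac s{\sqrt m}\Big\|^2 .$$
If $\|z-s/\sqrt m\|\ge1/(2\sqrt m)$, this is at least $\Psi_0+1/(8em^2)\ge\Psi_0+\zeta$.

For the remaining case we may assume that no variable occurs more than twice in a list. Indeed, any other formula is trivially unsatisfiable and can be replaced by a fixed unsatisfiable formula of this kind. Then $\|c_l\|\le\sqrt2$. Some list has $|c_l^Ts|\ge1$. Write $\|z-s/\sqrt m\|=\theta/\sqrt m$ with $\theta<1/2$, so that $|c_l^Tz|\ge(1-\sqrt2\,\theta)/\sqrt m$. Using $1-e^{-y}\ge y/2$ on $[0,1]$ and then Cauchy–Schwarz,
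$$\Psi(z)-\Psi_0\ge\frac{\theta^2}{2em^2}+\frac{(1-\sqrt2\,\theta)^2}{2mJ}\ge\frac1{m^2J}\Big(\frac{(\sqrt2\,\theta)^2}{4e}+\frac{(1-\sqrt2\,\theta)^2}{2}\Big)\ge\frac1{(4e+2)m^2J}\ge\zeta .$$
This proves the claim.

**The instance.** Work in $\mathbb R^{1+m}$ with basis $\mathbf e_0,\dots,\mathbf e_m$, and realize the following list as in Appendix C.

| vector | $\sqrt t\,\mathbf e_0$ | $\eta\,\mathbf e_0$ | $R\,\mathbf e_i$ ($i\ge1$) | $\mathbf e_i$ ($i\ge1$) | $(0,c_l)$ |
|---|---|---|---|---|---|
| weight | $1/t$ | $-b/\eta^2$ | $1/R^2$ | $-\eta$ | $\eta/J$ |

Here $R$ is the least positive integer with $m/R^2\le\eta\zeta/4$. The rational number $b$ is chosen so that
$$V:=\frac{1-e^{-t}}t-b\,\frac{1-e^{-\eta^2}}{\eta^2}\ \in\ \big[\eta(\Psi_0+\zeta/2),\ \eta(\Psi_0+3\zeta/4)\big].$$
This takes $O(\log(1/\zeta))$ bits. Since $|V|\le\eta$, we have $b=(1-e^{-t})/t+O(\eta)\in(0,1)$. Both $\Gamma$ and $\rho$ are polynomial in $m$ and $J$.

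**The fixed point.** We have $S=I+\frac\eta J\sum_l(0,c_l)(0,c_l)^T$, so $\|S\|\le1+4\eta$. At $P^*=\mathbf e_0\mathbf e_0^T$, the matrix $\Phi$ is block diagonal. Its entry on $\mathbf e_0$ is $e^{-t}-be^{-\eta^2}$, and its other block is at least $(1-\eta)I$. Thus $P^*$ is a fixed point with
$$\delta\ge1-\eta-e^{-t}+be^{-\eta^2}=1+\chi(t)/t-O(\eta)\ge\max\{1,c\|S\|\}$$
for small $\eta$.

**The global minimum.** Write a unit vector as $w=(\pm\sqrt x,\sqrt{1-x}\,z)$, with $x\in[0,1]$ and $\|z\|=1$. After dropping an additive constant, $f(ww^T)=f_0(x,z)+f_1(w)$, where
$$f_0(x,z)=\frac{1-e^{-tx}}t-b\,\frac{1-e^{-\eta^2x}}{\eta^2}+\eta\,\Psi(\sqrt{1-x}\,z),\qquad f_1(w)=\frac1{R^2}\sum_{i\ge1}(1-e^{-R^2w_i^2}).$$
We have $0\le f_1\le\eta\zeta/4$ and $f_1(\mathbf e_0)=0$, so the value at $P^*$ is $V$. Moreover,
$$\partial_x^2f_0\le-te^{-t}+b\eta^2+\eta\sum_iz_i^4<0$$
for small $\eta$. By concavity in $x$, it follows that $f_0(x,z)\ge\min\{V,\eta\Psi(z)\}$.

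If the formula is unsatisfiable, this minimum equals $V$, and $P^*$ is optimal. If $s$ satisfies the formula, the value at $w=(0,s/\sqrt m)$ is at most $\eta\Psi_0+\eta\zeta/4\le V-\eta\zeta/4$. ∎

## Appendix F: Proofs for Lemmas 7 and 8

Write $\varphi(u)=1-e^{-u^2}$.

**Lemma 7.** For each pair put $u=\|Pa\|$, $u'=\|P'a\|$, $v=\|Qa\|$ and $\nu=\varphi(u)+\varphi(v)$. Then
$$\langle\Phi(Q)-\Phi(P),P'-Q\rangle=\sum g\,\big(\varphi(u)-\varphi(v)\big)\big[(u'-v)^2+2v(u'-v)\big].$$
Since $\varphi(u)/u^2$ is nonincreasing, we have $(u^2+v^2)|\varphi(u)-\varphi(v)|\le\nu|u^2-v^2|$. Also $2v(u+v)\le\frac52(u^2+v^2)$. Hence $2v|\varphi(u)-\varphi(v)|\le\frac52\nu|u-v|$, and the sum is at most
$$\sum|g|\,\nu\,\Big[(u'-v)^2+\tfrac52|u-v|\,|u'-v|\Big]$$
in absolute value. Now $|u-v|\le\|(P-Q)a\|$ and $\|\sum|g|\nu\,aa^T\|\le2\omega$. Therefore
$$\sum|g|\,\nu\,(u-v)^2\le2\omega\|P-Q\|_F^2=4\omega s^2 .$$
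In the same way, $\sum|g|\nu(u'-v)^2\le4\omega s'^2$. Cauchy–Schwarz bounds the mixed term by $10\omega ss'$. ∎

**Lemma 8.** Take unit vectors $w\in\operatorname{range}P$ and $z\in\ker P$. Rotate $w$ to $w\cos\theta+z\sin\theta$, keeping the rest of the subspace fixed. The second derivative of $f$ at $\theta=0$ is
$$2\big(z^T\Phi(P)z-w^T\Phi(P)w\big)-4\sum g\,e^{-u^2}(w^Ta)^2(z^Ta)^2\ \ge\ 0,$$
where $u=\|Pa\|$. Since $e^{-u^2}(w^Ta)^2\le u^2e^{-u^2}\le\varphi(u)$, the sum is at most $\omega$ in absolute value. Thus $z^T\Phi(P)z-w^T\Phi(P)w\ge-2\omega$. ∎

## Appendix G: Proofs for Corollaries 1 and 2

**Corollary 1.** Let $\Sigma\preceq I$ be the pooled covariance, that is, the average over all $n$ points of the outer product of the deviation from the class mean. Summing $A_{ij}$ within each class gives $\sigma^2S=\Sigma$.

Write a between-class difference as $\Delta\mathbf e+\xi$, where $\mathbf e$ is the unit vector along the difference of the means. Let $\mathbb E$ denote the average over between-class pairs. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=2\Sigma$. For every unit vector $w$,
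$$\sigma^2\Phi(w)=Z_+-Z_-,\qquad0\preceq Z_+\preceq I,\qquad Z_-=\tfrac12\mathbb E\big[K(w)\,(\Delta\mathbf e+\xi)(\Delta\mathbf e+\xi)^T\big].$$
Jensen's inequality and the assumption on $\sigma$ give $\mathbb EK\ge e^{-(\Delta^2+2)/2\sigma^2}\ge16/\Delta^2$. By Minkowski's inequality,
$$\mathbf e^TZ_-\mathbf e\ge\tfrac12\big(\Delta\sqrt{\mathbb EK}-\sqrt2\big)^2\ge9-4\sqrt2 .$$
On $\mathbf e^\perp$, the quadratic form of $Z_-$ is at most that of $I$. Hence $\lambda_1(\sigma^2\Phi)\le-8+4\sqrt2$ and $\lambda_2(\sigma^2\Phi)\ge-1$. The eigengap of $\sigma^2\Phi(w)$ is thus at least $7-4\sqrt2>1.34>c_\star$ for every $w$.

The bottom eigenvector is not orthogonal to $\mathbf e$, because its eigenvalue is below $-1$. Choose its sign so that its inner product with $\mathbf e$ is positive. ISM then becomes a continuous self-map of a closed hemisphere, and Brouwer's theorem gives a fixed point. Every fixed point has $\delta>c_\star\|S\|$, so by Theorem 1 it spans the unique optimal subspace. ∎

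**Corollary 2.** We begin with a standard net argument [13]. Put $\tau_k=\ln(en/k)\ge1$. For a fixed set $I$ of $k$ indices and a unit vector $z$, Markov's inequality gives $\Pr[\sum_{i\in I}(z^Tx_i)^2\ge t]\le2^ke^{-t}$. Take $t=(1+\ln5)d+k(\tau_k+\ln4)$. Apply a union bound over $k$, over the at most $e^{k\tau_k}$ sets $I$, and over a $\frac12$-net of the sphere of size at most $5^d$. Passing from the net to the sphere costs a factor of $4$. So with probability at least $1-e^{-d}$,
$$\sum_{i\in I}(z^Tx_i)^2\le11\,(d+k\tau_k)\qquad\text{for all }k,\text{ all }|I|=k\text{ and all unit }z.\tag{5}$$
The rest of the proof is deterministic.

(a) Fix $P\in\mathcal P$ and a unit vector $z$. Put $\epsilon=q/\sigma^2$, $b_i=(z^Tx_i)^2$ and $w_i=\min\{1,\|Px_i\|^2/\sigma^2\}$. Relabel the points so that $w_1\ge\dots\ge w_n$. Since $1-K_{ij}\le w_i+w_j$ and $z^TA_{ij}z\le2(b_i+b_j)$,
$$\sum_{i,j}|\gamma_{ij}|(1-K_{ij})\,z^TA_{ij}z\le\frac4n\sum_kw_kb_k+4\,\bar w\,\bar b,\tag{6}$$
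where bars denote averages.

Summing (5) over an orthonormal basis of the range of $P$ gives $\sum_{j\le k}w_j\le11\epsilon(d+k\tau_k)$. In particular, $\bar w\le22\epsilon$, $\sum_{k\le d}w_k\le22\epsilon d\tau_d$, and $w_k\le22\epsilon\tau_k$ for $k>d$. Also $\bar b\le22$ by (5). For $k\le d$ write $\tau_k=\ln(d/k)+\tau_d$. Then
$$\sum_kw_k\tau_k\le\sum_{k\le d}\ln\frac dk+22\epsilon d\tau_d^2+22\epsilon\sum_{k>d}\tau_k^2\le d+22\epsilon\sum_{k\le n}\tau_k^2\le d+110\,\epsilon n,$$
because $\int_0^1(1-\ln x)^2dx=5$.

By (5), $\sum_{j\le k}b_j\le11(d+\sum_{j\le k}\tau_j)$ for every $k$. Summation by parts against the nonincreasing weights $w_k\le1$ gives
$$\sum_kw_kb_k\le11\Big(d+\sum_kw_k\tau_k\Big)\le22d+1210\,\epsilon n .$$
Substituting into (6) yields $\sigma^2\omega\le C'(d/n+q/\sigma^2)$ for an absolute constant $C'$. The eigengap in (a) equals $\sigma^2\delta_0$, so Theorem 3 applies when $C>18C'$.

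(b) By (5), $\|\sum|\gamma_{ij}|A_{ij}\|\le88$. Hence $\sigma^2\delta\le176$ and $\sum|\gamma_{ij}|\,\|P^*(x_i-x_j)\|^2\le88q$. If $\sigma^2\ge88q/\alpha$, then by Markov's inequality the pairs with $K_{ij}(W^*)<1/e$ have total weight at most $\alpha/2$. Consequently $\sigma^4T\ge\alpha^3d^2/(2e)$, and $\delta<T$ whenever $\sigma^2<\alpha^3d^2/(352e)$. ∎
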